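# Learning and Secrecy in the Long Run: Deciding Whether Hartley Uncertainty Grows Linearly

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic ATLH of Tabatabaei and Jamroga describes how agents can influence an observer's Hartley uncertainty about the current state. A running system, however, keeps producing secrets, and what matters is how fast uncertainty about the whole stream grows. We study this question in finite models. The observer has synchronous perfect recall and does not know which strategies are used. The acting coalition pools its information and sees at least what the observer sees.

We prove that the least uncertainty the coalition can guarantee for $t$ rounds is bounded, logarithmic, between $t^\delta$ and $t^{1-\delta}$ for some $\delta>0$, or linear, and that one can decide which case holds. We also decide whether the coalition can keep a positive number of bits per round secret. The resulting logic has EXPTIME-complete model checking, although comparing the secrecy rate with a given positive number is undecidable. The same method decides whether subexponential growth can be enforced in matrix multiplication games over the nonnegative integers.

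## 1 Introduction

Agents often act in order to obtain information, or to withhold it. Alternating-time temporal logic ATL [1] with knowledge operators, called ATLK, expresses such goals in all-or-nothing terms. To obtain a finer scale, Tabatabaei and Jamroga [20] introduced ATLH. Its modality measures an observer's uncertainty about a set $\beta$ of formulas as the logarithm of the number of valuations of $\beta$ that she considers possible. They showed that ATLH is exponentially more succinct than ATLK, but no more expressive.

That uncertainty never exceeds $|\beta|$ bits. A voting terminal or a communication protocol, on the other hand, handles new secrets in every round, and information theory judges such systems by *rates*. Can an auditor learn all but a vanishing fraction of what happened? Can a user keep a fixed number of bits per round from an intruder? These questions concern the optimal control of an unbounded quantity, and finite memory does not suffice for optimal play (Section 3).

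We show that both questions are decidable in exponential time, for finite models and for coalitions that pool their information and see at least what the observer sees. As in ATLK, the observer's knowledge does not depend on the strategies in use. We also classify the possible growth of uncertainty under optimal learning. In particular, whenever the coalition can keep it at $o(t)$, it can keep it at $O(t^{1-\delta})$ for some $\delta>0$.

The main technical result is a dichotomy for games in which tokens are created, merged into piles and discarded. Either one player builds piles at linear speed, or the other slows him down by a polynomial factor.

**Related work.** ATLH has a probabilistic counterpart based on Shannon entropy [14], which also concerns a given set of facts. Pooling of information is a standard assumption [10]; without it, ATL with imperfect information and perfect recall is already undecidable [11].

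The closest results on growth involve no opponent. When all choices maximize, the number of runs of an automaton, or the norm of a product of nonnegative integer matrices, is bounded, polynomial or exponential, and the cases can be decided [22, 15]. Mestel [16] proved a dichotomy between logarithmic and linear leakage for deterministic interactive systems. When all choices minimize, Colcombet, Daviaud and Zuleger [8] showed that max-plus automata grow with a computable rational exponent. We do not determine exponents, but we allow both kinds of choice. With two players, threshold problems are undecidable for partial-observation mean-payoff games [9, 13] and for matrix multiplication games [2]. To our knowledge, the zero-rate case for nonnegative integer weights has not been decided before.

Several of our tools are borrowed. Knowledge sets come from [18], and closed detours resemble the criterion for exponential ambiguity in [22]. Ordering piles by age follows [17, 4]. Deciding boundedness through an infinite game is the method of [7], and summarizing a subgame by a set of outcomes follows [21].

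## 2 Logics of Strategic Ability

**Models.** A *concurrent epistemic game model* $M$ has finite sets of agents, states and actions, an explicit transition table, and a valuation of atomic propositions. Each agent $i$ has an equivalence relation $\sim_i$ on states, and the same nonempty set of available actions in equivalent states. ATLK has Boolean connectives, knowledge operators, and the strategic operators $\langle\!\langle A\rangle\!\rangle X$, $\langle\!\langle A\rangle\!\rangle G$ and $\langle\!\langle A\rangle\!\rangle\,\mathcal U$. We keep their state-based semantics from [20], under which model checking is in $\Delta_2^P$.

**Histories and strategies.** Fix an initial state $q$. A *history* is a finite path $h=q_0\dots q_t$ with $q_0=q$. Equivalences on states extend pointwise to histories of equal length. Actions that an agent should remember can be recorded in the states.

For a coalition $A$ and an observer $a$, let $\approx$ be the intersection of the relations $\sim_i$ for $i\in A\cup\{a\}$. A *strategy* $s_A$ assigns an available joint action of $A$ to every history, and is constant on $\approx$-classes. If $a\in A$, or if $A$ sees everything that $a$ sees, this is the usual perfect-recall strategy with pooled information. The infinite paths from $q$ consistent with $s_A$ are its *outcomes*.

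We use the fact that finite parity games are determined with positional strategies [12]. Logarithms are binary.

## 3 Motivating Example

An auditor supervises a voting terminal. In each round she lets it run or restarts it, and she sees only her own choices. Proposition $p$ says that the record of the current round is corrupted. In a restart round, $p$ can have either value. An attacker owns a single exploit, which lets him set $p$ freely from a round of his choice until the next restart. In all other rounds $p$ is false.

Suppose that $t$ rounds contain $j$ restarts, separating blocks of lengths $\ell_0,\dots,\ell_j$ with maximum $\ell$. The number of possible sequences of values of $p$ is
$$2^j\Big(1+\sum_i(2^{\ell_i}-1)\Big).$$
Its logarithm lies between $j+\ell$ and $j+\ell+\log(j+1)$. Since $(j+1)(\ell+1)\ge t+1$, the best achievable uncertainty is $2\sqrt t+O(\log t)$, obtained by evenly spaced restarts. Thus the auditor can learn almost everything. Yet every finite-memory strategy is ultimately periodic, and leaves her with linear uncertainty.

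Small changes give three other behaviours:

- Without the attacker, her uncertainty can be kept at $0$.
- If he can only make $p$ true forever from some round on, the optimum is $\log(t+1)$.
- If he can reuse the exploit, her uncertainty is $t$.

In all four scenarios, her uncertainty about the *current* value of $p$ is at most one bit.

## 4 ATL with Long-Run Uncertainty

### 4.1 Syntax

The logic $\mathrm{ATLH}^\infty$ extends ATLK with state formulas
$$\langle\!\langle A\rangle\!\rangle\mathcal H_a^{\gamma}\beta,\qquad \gamma\in\{O(1),\ O(\log t),\ o(t),\ \Omega(t)\},$$
where $\beta$ is a finite nonempty set of formulas.

### 4.2 Semantics

Let $\beta(h)$ be the sequence of valuations of $\beta$ in the states of $h$. The observer's uncertainty after $h$ is
$$H(h)=\log\big|\{\beta(h') : h'\sim_a h\}\big|.$$
Here $h'$ ranges over all histories from the state $q$ at which the formula is evaluated. For a path $\lambda$, write $H_t(\lambda)=H(\lambda[0..t])$.

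- For the first three values of $\gamma$, the formula holds at $q$ iff there are $s_A$ and a function $g\in\gamma$ with $H_t(\lambda)\le g(t)$ for all $t$ and all outcomes $\lambda$.
- For $\gamma=\Omega(t)$, it holds iff there are $s_A$ and $c>0$ with $\liminf_t H_t(\lambda)/t\ge c$ for all outcomes $\lambda$.

The first clause describes learning and the second describes secrecy. We also define
$$U(t)=\min_{s_A}\ \max_{\lambda\text{ outcome of }s_A}\ \max_{s\le t}H_s(\lambda).$$

### 4.3 Model Checking

The next two theorems are our main results. They hold for every finite $M$ and all $q,A,a,\beta$, with strategies as defined in Section 2. They are proved in Section 6.3.

**Theorem 1 (Learning).** *Exactly one of the following holds, and one can compute which in exponential time.*

- (a) $U(t)=O(1)$.
- (b) $U(t)=\Theta(\log t)$.
- (c) $t^\delta\le U(t)\le t^{1-\delta}$ *for some $\delta>0$ and all large $t$.*
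- (d) $U(t)=\Theta(t)$.

*In cases (a)–(c), a single strategy meets the upper bound for all large $t$. In case (d), there is $c>0$ such that every strategy has an outcome with $\limsup_t H_t/t\ge c$.*

**Theorem 2 (Secrecy).** *One can decide in exponential time whether $M,q\models\langle\!\langle A\rangle\!\rangle\mathcal H_a^{\Omega(t)}\beta$. If the formula fails, there is $\delta>0$ such that every strategy has an outcome with $H_t\le t^{1-\delta}$ for infinitely many $t$.*

Section 3 shows that all four cases of Theorem 1 occur.

**Theorem 3.** *Model checking $\mathrm{ATLH}^\infty$ is EXPTIME-complete. Hardness holds for each of the four operators, with $A=\{a\}$ and $\beta=\{p\}$.*

*Proof.* Label the states with subformulas, bottom up. The operators for $O(1)$, $O(\log t)$ and $o(t)$ hold exactly in cases (a), (a)–(b) and (a)–(c) of Theorem 1, respectively. Theorem 2 handles the fourth operator.

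For hardness, take a safety game in which $a$ has imperfect information. Solving such games is EXPTIME-complete [5]. Replace the unsafe states by a sink that $a$ recognizes, and add a bit $p$ that $a$ cannot see.

For the learning operators, let $p$ be false outside the sink and chosen freely by the environment inside it. Safe paths have $H_t=0$, and unsafe paths have $H_t=t-O(1)$. For secrecy, let $p$ be free outside the sink and false inside it. Safe paths have $H_t=t$, and $H_t$ is bounded on each unsafe path. In both constructions, the formula holds iff $a$ wins the safety game. ∎

Decidability is lost if the logic can name a particular rate.

**Proposition 4.** *Given $M,q,a,\beta$ and an integer $c\ge2$, it is undecidable whether $a$ has a strategy all of whose outcomes satisfy $\liminf_t H_t/t>\log c$.*

*Proof.* It is undecidable whether the joint spectral radius $\rho$ of a finite set of nonnegative rational matrices exceeds $1$ [6]. After clearing denominators, the question becomes whether $\rho>c$ for integer matrices.

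Read each matrix as a multigraph. The environment first selects a vertex. In each later round, $a$ selects a matrix, and the environment either follows one of its edges or moves permanently to a hidden sink. The state records these choices, $\beta$ identifies the state, and $a$ sees only the matrices. After choices $Q_1,\dots,Q_t$, the uncertainty is $\log\sum_{s=0}^t\|Q_1\cdots Q_s\|$, where the norm is the sum of the entries.

If $\rho\le c$, its rate is at most $\log c$. If $\rho>c$, some product of some length $n$ has spectral radius above $c^n$ [3], and $a$ repeats that product. ∎

## 5 Uncertainty as Counting

### 5.1 Uncertainty as Detours

A *layered graph of width $w$* has layers $0,\dots,t$, each with between $1$ and $w$ nodes, and edges from each layer to the next. Every node is reachable from layer $0$ and has a label in $\{0,1\}^\kappa$. A *run* is a path from layer $0$ to layer $t$. Let $W$ be the number of distinct label sequences of runs.

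**Definition (Detours).** A *detour* of a run $h$ on an interval $[i,j)$ is a path from layer $i$ to the node $h[j]$ whose label differs from that of $h$ in some layer of $[i,j)$. It is *closed* if it starts at $h[i]$. Let $E$ be the largest number of detours of a single run on pairwise disjoint intervals. Define $D$ in the same way using closed detours.

**Lemma 5.** *There is a constant $C$, depending only on $w$ and $\kappa$, such that*
$$D\le\log W\le C(D+1)\log(t+2).$$
*Moreover, $W\ge E+1$, and $W$ is bounded by a function of $E$, $w$ and $\kappa$.*

The proof is in the appendix.

A *layer game* is a finite turn-based game, played in rounds, in which each round appends a layer to a layered graph. The new layer and its incoming edges are determined by the current position and the moves of that round.

Our problem is a layer game. Its positions are pairs $(K,L)$ of sets of states, initially $(\{q\},\{q\})$. In a round, the coalition selects a joint action $\alpha$. Its opponent selects an $\approx$-class $Z$ that meets the set $\mathrm{Post}_\alpha(K)$ of possible successors under $\alpha$. The new position is
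$$K'=\mathrm{Post}_\alpha(K)\cap Z,\qquad L'=\mathrm{Post}(L)\cap[Z]_{\sim_a},$$
where $\mathrm{Post}$ allows all actions. The layers are the sets $L$, with the transitions of $M$ as edges and the valuations of $\beta$ as labels.

Strategies $s_A$ correspond to strategies of the coalition in this game. By König's lemma, every play consistent with a strategy is induced by one of its outcomes. The runs are exactly the histories that $a$ considers possible, so $H_t=\log W$.

### 5.2 Detours as Tokens

**Definition (Pile game).** A *pile game* is a finite directed multigraph without dead ends, whose vertex set $V$ is divided between players Max and Min. The owner of the current vertex selects the next edge. There are $r$ *slots*, each holding an initially empty pile of tokens. The first $b\ge0$ slots are *banks*. Each edge carries one operation:

- $\mathit{skip}$ does nothing.
- $\mathit{add}(i)$ creates a token in slot $i$.
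- $\mathit{move}(i,j)$, where $i>b$ and $0\le j<i$, adds pile $i$ to pile $j$, or discards it if $j=0$. The piles to the right of $i$ then move one slot left, and slot $r$ becomes empty.

We write $x$ for the vector of pile sizes and $|x|$ for its sum. The tokens do not affect which moves are available. Hence a strategy can be started at any moment and applied to the tokens created from then on.

**Lemma 6.** *Let $X\in\{D,E\}$. A layer game of width $w$ between Max and Min can be simulated by a pile game $G_X$ with $O(w^2)$ slots, which is larger by a factor $2^{\mathrm{poly}(w)}$. Each round takes between $1$ and $C$ steps, for a constant $C$, and includes an extra choice by Max. If $X_t$ is the value of $X$ after $t$ rounds, then at that moment:*

1. $|x|\le CX_t$, *whatever the extra choices are;*
2. $|x|\ge X_t$ *if Max makes certain canonical choices, which depend only on the play of the layer game so far.*

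*Proof.* We first express $X_t$ as a maximum path weight. Form an auxiliary layered graph whose nodes record a node of a run and, if a detour is in progress, the node of that detour and whether a difference of labels has occurred. Its edges advance the run and start, continue or complete detours. An edge has weight $1$ if it completes a detour, and weight $0$ otherwise. Keep only reachable nodes. The width is $w'\le3w^2$, and $X_t$ is the maximum weight of a path to layer $t$.

After each round, Max selects one incoming edge for each new auxiliary node. The selected edges form a forest. Create one token for each selected edge of weight $1$. The *support* of a token is the set of nodes in the current layer whose backward path in the forest uses its edge.

Any two supports are nested or disjoint, so there are at most $2w'$ distinct nonempty supports. Equal supports stay equal, and empty supports stay empty. We therefore keep one pile per nonempty support, and store the current auxiliary layer and the list of supports in the vertex. To simulate a round, put the new tokens in free slots, update the supports, discard the piles with empty support, and merge piles with equal support. This needs $3w'$ slots and $O(w')$ steps.

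All tokens of a pile lie on one path, which gives (1). The canonical choice for a node is the last edge of a maximum-weight path to it. Under these choices every backward path in the forest has maximum weight, which gives (2). ∎

## 6 Growth Is Linear or Polynomially Slower

### 6.1 The Dichotomy

Let $\mathrm{Big}_n(x)=\{i:x_i\ge n\}$. A *target* is a set $F\subseteq V\times2^{\{1,\dots,r\}}$ that is upward closed in its second component. Max *scores $n$* when the current vertex $v$ and the piles $x$ satisfy $(v,\mathrm{Big}_n(x))\in F$.

**Definition (Fast and slow).** A starting vertex is *fast* for $F$ if there is an integer $C$ such that, for every integer $n\ge1$, Max can force scoring $n$ within $Cn$ steps. It is *slow* if there is $\delta\in(0,1)$ such that, for every large $t$, Min can prevent him from scoring $t^{1-\delta}$ during the first $t$ steps.

No vertex is both, since $C\lceil t^{1-\delta}\rceil\le t$ for large $t$.

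**Theorem 7.** *In a pile game $G$ with a target, every vertex is fast or slow. One can decide which in time $|G|^{O(r)}2^{\mathrm{poly}(r)}$.*

The full proof is in the appendix. Its idea is as follows.

Until it is removed, the leftmost non-bank pile behaves like a bank. By induction, we therefore know what Max can build at linear speed between two such removals. We use these abilities as moves of a finite parity game. In that game Max repeatedly doubles the scale at which he works, and tries to deposit the result in a bank. Min may stop the doubling only by conceding that certain piles are large.

If Max wins the parity game, the time he spends is a geometric sum, proportional to his deposits. If Min wins, she lets him work for increasingly long periods before conceding, so that the piles she does not concede are negligible.

### 6.2 Infinite Plays

Let $x(t)$ denote the piles after $t$ steps, and let $F_0=\{(v,R):R\neq\emptyset\}$. The next three propositions apply to any pile game and starting vertex, and are proved in the appendix. The alternatives in Propositions 9 and 10 can be decided within the time bound of Theorem 7.

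**Proposition 8.** *If the starting vertex is slow for $F_0$, Min has a strategy with $|x(t)|=O(t^{1-\delta})$ uniformly over all plays, for some $\delta>0$. If it is fast, Max has a strategy with $\limsup_t|x(t)|/t\ge c$ on all plays, for some $c>0$.*

**Proposition 9.** *Either Max can ensure $\liminf_t|x(t)|/t\ge c$ for some $c>0$, or Min can ensure that $|x(t)|\le t^{1-\delta}$ infinitely often, for some $\delta>0$.*

**Proposition 10.** *Either Min can keep all piles below a constant forever, or for every $n$ Max can force a pile of size $n$ within $|V|n^r$ steps.*

### 6.3 Back to Uncertainty

*Proof of Theorem 1.* Build $G_E$ and $G_D$ with the coalition as Min. These games have exponential size and polynomially many slots, so all the tests below take exponential time.

Lemma 6 transfers strategies in both directions. A strategy of Min in $G_X$ gives a strategy $s_A$ with $X_t\le|x|$, because the coalition can compute the canonical choices and act as if Max had made them. Conversely, a strategy of Max, played against any $s_A$, gives an outcome with $X_t\ge|x|/C$ at the ends of rounds. Within a round, at most $C$ tokens are created.

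Now apply Lemma 5.

- If Min can keep $G_E$ bounded, we are in case (a). Otherwise, by Proposition 10, the opponent can force $E=\Omega(t^{1/r})$ within $t$ rounds, so $U(t)=\Omega(\log t)$.
- In that situation, if Min can keep $G_D$ bounded, we are in case (b). Otherwise $U(t)=\Omega(t^{1/r})$.
- In that situation, if $G_D$ is slow for $F_0$, Proposition 8 gives a strategy with $H_t=O(t^{1-\delta}\log t)$. After decreasing $\delta$, this is case (c).
- Otherwise $G_D$ is fast, so $U(t)=\Omega(t)$. Since $H_t\le|\beta|(t+1)$, this is case (d), and Proposition 8 gives the claim about $\limsup$. ∎

*Proof of Theorem 2.* Build $G_D$ with the coalition as Max, and apply Proposition 9.

In the first alternative, the coalition follows Max's strategy and makes the extra choices privately. Since $H_t\ge D_t\ge|x|/C$, the formula holds.

In the second alternative, extend any $s_A$ by the canonical choices and play it against Min's strategy. This gives an outcome with $D_t=O(t^{1-\delta})$ for infinitely many $t$. At those times $H_t=O(t^{1-\delta}\log t)$ by Lemma 5. So the formula fails, and decreasing $\delta$ gives the stated bound. ∎

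## 7 Case Study: Matrix Products and Hidden Costs

In a *matrix multiplication game* [2], two players alternately select square matrices from finite sets. One minimizes and the other maximizes $\limsup_t\|Q_1\cdots Q_{2t}\|^{1/t}$. For nonnegative integer matrices, it is undecidable whether the best payoff that the maximizer can ensure is below $2$ [2, Theorem 6]. The threshold $1$ behaves differently.

**Corollary 11.** *In each of the following settings, one of the two alternatives holds, and one can decide which in exponential time.*

1. *In a matrix multiplication game over the nonnegative integers, either the maximizer can ensure a payoff of at least $1+c$ for some $c>0$, or the minimizer can ensure $\|Q_1\cdots Q_t\|\le2^{O(t^{1-\delta})}$ for some $\delta>0$.*
2. *In a finite game with nonnegative integer costs and a partially informed minimizer, the least worst-case total cost of $t$ rounds is either $\Theta(t)$ or $O(t^{1-\delta})$ for some $\delta>0$.*

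*Proof.* (1) Replace every entry above $2$ by $2$. If the original entries are at most $2^e$, where $e\ge1$, the original norm of a product lies between the new norm and its $e$-th power. So the alternatives are unaffected.

Read the matrices as multigraphs. Let layer $0$ consist of the vertices, and let layer $s$ consist of the reachable edges of $Q_s$, connected by incidence. Add one separate path through all layers, and give the nodes of each layer distinct labels. Then $W=\|Q_1\cdots Q_t\|+1$. Apply Lemmas 5 and 6, Theorem 7 and Proposition 8.

(2) Replace positive costs by $1$, which changes the value by a bounded factor. Take the minimizer's knowledge sets $K$ as layers, and the transitions under her chosen actions as weighted edges. Apply the forest construction of Lemma 6 directly to this weighted graph, and then Theorem 7 with target $F_0$. ∎

## 8 Conclusion

Measuring Hartley uncertainty over streams of secrets lets a strategic logic speak about rates of learning and secrecy. Under our assumptions on information, the distinction between zero and positive rate is decidable and has a polynomial gap. Its complexity is the same as that of safety games with imperfect information.

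We have not determined the exact growth in case (c) of Theorem 1. In view of [8], it is natural to ask whether it always has a rational exponent. Our results also do not cover coalitions that miss some of the observer's information, or observers who know the coalition's strategy.

## A Detailed Proofs

### Proof of Lemma 5

**Lower bounds.** Any subset of $D$ disjoint closed detours can be inserted into the run, and different subsets give different label sequences. Hence $W\ge2^D$.

An arbitrary detour of $h$ on $[i,j)$ extends to a run that follows $h$ from layer $j$ on. The last layer in which its label differs from that of $h$ lies in $[i,j)$. So $E$ disjoint detours, together with $h$, give $E+1$ different sequences.

**Upper bound in terms of $D$.** View the label sequences as vectors of $\kappa(t+1)$ bits. A set of coordinates is *shattered* if every bit pattern occurs on it. By the Sauer–Shelah lemma [19], if no shattered set has more than $z$ elements, then $W\le(\kappa(t+1)+1)^z$. It therefore suffices to show that shattered sets have size $O(D+1)$.

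Let $g=\lceil\log(w+1)\rceil$, and suppose that $\kappa gn$ coordinates are shattered. Select $gn$ of them in distinct layers, and divide these into $n$ consecutive groups of size $g$. Choose runs $h_0,\dots,h_w$ such that $h_l$ spells the number $l$ in binary on every group.

In the first layer of each group, two of these $w+1$ runs share a node. Some pair does so for at least $n/(w+1)^2$ groups. Between two consecutive such meetings their labels differ, so one run provides a closed detour of the other. Hence $n\le(w+1)^2(D+1)$.

**Upper bound in terms of $E$.** Arrange the label sequences in a tree by reading them backwards. Each node has at most $2^\kappa$ children, so some sequence $u$ passes through at least $(\log W)/\kappa$ branching nodes. Thus there are $n\ge(\log W)/\kappa-1$ layers $s<t$ for which some run agrees with $u$ after $s$, but not at $s$. Let $z_s$ be the node of that run in layer $s$. We may assume $n\ge1$.

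Call a node *good* if it starts a path to layer $t$ all of whose labels agree with $u$. Each $z_s$ has a good successor but is not itself good. Fix one good successor for each $z_s$ and for each good node before layer $t$. Following these successors from the nodes $z_s$ gives a forest with $n$ leaves, at most $w$ roots, and at most $w$ children per node. Some leaf-to-root path therefore has $\ell$ branching nodes, where $w^{\ell+1}\ge n$. Let $s_0$ be the layer of its leaf, and extend it backwards to a run $h$.

At each of these $\ell$ nodes, select a side path that arrives from another leaf. Without their last nodes, the side paths are pairwise disjoint. So each layer belongs to at most $w$ of their intervals $[i,j)$.

The intervals with $i\le s_0$ all contain $s_0$, so there are at most $w$ of them. Every other side path is a detour of $h$, because $h[i]$ agrees with $u$ and $z_i$ does not. Intervals that cover each point at most $w$ times can be divided into $w$ families of disjoint intervals. Hence $E\ge(\ell-w)/w$. This bounds $\ell$, and therefore $n$ and $W$. ∎

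### Proof of Theorem 7

We use induction on the number $k=r-b$ of non-bank slots. The argument includes the case $k=0$, which does not use the induction hypothesis.

Each finite path has a *slot map* $f$, which tells where the initial content of each slot ends up. For a set $B$ of slots, $f(B)$ denotes its image, with discarded contents omitted. Slot maps fix the banks.

Call an operation $\mathit{move}(b+1,j)$ a *shift*. No operation moves a token to the right, and a shift moves every non-bank token left or discards it. Therefore:

> $(\ast)$ A token that has existed during $k$ shifts is in a bank or has been discarded.

#### Step 1: Segments

Suppose that $k\ge1$. A *segment* is a finite path in which only the last edge may be a shift. Its *level-$n$ summary* is a triple $(v',f,R)$, where $v'$ is its last vertex and $f$ is its slot map. To define $R$, let $x$ count only the tokens created in the segment.

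- If there is no shift, $R=\mathrm{Big}_n(x)$ at the end of the segment.
- Otherwise, take $\mathrm{Big}_n(x)$ just before the shift, and let $R$ be its image under the shift.

In both cases, each slot of $R$ holds at least $n$ new tokens, and at most $rn$ new tokens lie in other slots.

Let $S$ be a set of triples that is upward closed in $R$. Call $S$ *attainable from $v$* if, for some $C$ and all $n$, Max can force within $Cn$ steps a segment from $v$ whose level-$n$ summary lies in $S$.

Attainability is fastness in a pile game with $b+1$ banks. To obtain that game, record the slot map in the vertex, and replace each shift edge by a *skip* edge to a vertex that remembers the edge and the map and has only a *skip* loop. The induction hypothesis thus gives:

> $(\ast\ast)$ If $S$ is not attainable from $v$, then for all large $y$ Min can ensure that no segment from $v$ of length at most $y$ has its level-$y^{1-\delta}$ summary in $S$.

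There are finitely many pairs $(v,S)$, so we fix common constants $C\ge1$ and $\delta\in(0,1)$. If $k=0$, put $C=1$.

#### Step 2: A finite game

The game $\Gamma$ has positions $(v,B,P,N,\mu)$. Here $B,P,N$ are sets of slots and $\mu\in\{\text{low},\text{high}\}$ is the *mode*. Informally, $B$ contains the piles conceded to be large, while $P$ and $N$ contain the piles built in the previous and the current stage. Play starts at $(v,\emptyset,\emptyset,\emptyset,\text{low})$.

If $(v,B)\in F$, play stops and Max wins. Otherwise he selects one of four moves.

- **Advance.** In low mode, the owner of $v$ selects an edge. Let $v'$ be its endpoint and $f$ its slot map, and let $R=\{i\}$ if it carries $\mathit{add}(i)$ and $R=\emptyset$ otherwise. In high mode, Max selects a set attainable from $v$, and Min selects a triple $(v',f,R)$ in it. In both modes the next position is $(v',f(B),f(P),f(N)\cup R,\mu)$.
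- **Cash.** This is allowed if $P\cup N$ contains a bank outside $B$. Min adds any set of banks, possibly empty, to $B$. Play continues at $(v,B,\emptyset,\emptyset,\text{low})$.
- **Double.** This is allowed if $k\ge1$. Min either *accepts*, leading to $(v,B,N,\emptyset,\text{high})$, or *concedes*, leading to $(v,B\cup N,\emptyset,\emptyset,\text{low})$.
- **Give up.** Play continues at $(v,B,\emptyset,\emptyset,\text{low})$.

Each of the last three moves ends a *stage*. Conceding and giving up are *penalties*. Max wins an infinite play iff it has infinitely many stages and finitely many penalties. This is a parity condition, so one player has a positional winning strategy. Let $m\le2|V|8^r$ be the number of positions.

#### Step 3: If Max wins $\Gamma$, the vertex is fast

Fix a positional winning strategy of Max. A reachable cycle consistent with it cannot contain a penalty or consist only of advances, since Min could repeat it forever. So there are at most $m$ penalties in total, and at most $m$ advances in each stage.

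Given $n$, Max simulates $\Gamma$ and maintains a *level* $y$. The level is $1$ in low mode and doubles at each accepted double. He supplies Min's choices in $\Gamma$ as follows.

- A low advance is one step of the real game.
- In a high advance he attains his selected set at level $y$, in at most $Cy$ steps. The resulting summary serves as Min's choice.
- A double is accepted if $y<n$, and conceded otherwise.
- At a cash, all banks holding at least $n$ tokens are added to $B$.

These rules keep $y<2n$ and preserve three invariants:

- Each slot in $B$ holds at least $n$ tokens.
- Each slot in $N$ holds at least $y$ tokens created in the current stage.
- Each slot in $P$ holds at least $y/2$ tokens created in the previous stage.

A *climb* is a low stage together with the high stages that directly follow it. A climb has finitely many stages. If its final level is $y$, it takes at most $mC(1+2+\dots+y)\le2mCy$ real steps.

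A climb that ends in a cash has put at least $y/2$ of its own tokens into a bank outside $B$. Charge the climb to that bank. After every climb charged to a given bank, except possibly the last, the bank holds fewer than $n$ tokens, since otherwise it would have entered $B$ permanently. So the final levels of the climbs charged to it sum to at most $2n+2n$.

There are at most $m+1$ other climbs: those ending in a penalty, and an unfinished one. Hence the simulated play is finite and lasts at most
$$2mC\big(4b+2(m+1)\big)\,n$$
real steps. It ends with $(v,B)\in F$. Since $B\subseteq\mathrm{Big}_n(x)$, Max scores $n$.

#### Step 4: If Min wins $\Gamma$, the vertex is slow

Fix a positional winning strategy $\sigma$ of Min. Cut a play into *epochs* after each penalty. A reachable cycle consistent with $\sigma$ that ends a stage must contain a penalty. So an epoch has at most $m+1$ stages.

**Windows.** For a high position $p$, let $S_p$ consist of the triples $(v',f,R)$ such that $\sigma$ never selects $(v',f,R')$ with $R'\supseteq R$ at $p$, whichever attainable set Max offers. This set is upward closed. It is not attainable, since otherwise $\sigma$ would have to select one of its elements.

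Fix a large integer $y$. To carry out an advance from $p$, Min follows the strategy given by $(\ast\ast)$ for $S_p$ until a shift occurs or $y$ steps have passed. Call this segment a *window*. A window is *short* if it has fewer than $y$ steps, in which case it ends with a shift.

The level-$y^{1-\delta}$ summary $(v',f,R)$ of the window is outside $S_p$. So some $(v',f,R')$ with $R'\supseteq R$ is a reply of $\sigma$, and Min records that advance in $\Gamma$. Tokens created in the window that end it in slots outside $R'$ are *missed*. Each window misses at most $ry^{1-\delta}$ tokens.

**The simulation.** Low advances are real steps, in which Min follows $\sigma$. Every stage starts with an advance. After each advance, Min selects on Max's behalf the first applicable move below, and replies according to $\sigma$.

1. Cash, if it is allowed.
2. Double, if $k\ge1$ and the stage is the $j$-th of its epoch and has lasted at least $y^{j+1}$ real steps.
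3. Give up, if the mode is high and the stage has just had $k$ consecutive short windows.
4. Advance.

During a window, update $B$ by the slot map of the part played so far. Then $(v,B)\notin F$ holds at every real step. Indeed, every prefix of a window is itself a segment whose summary is outside $S_p$, so it corresponds to an advance consistent with $\sigma$.

It remains to bound the number of tokens in slots outside $B$. Note that a token in $B$ stays in $B$ until it is discarded.

If $k=0$, there are no penalties, and every token created outside $B$ triggers a cash. So there are at most $m+1$ such tokens, and the vertex is slow.

Now let $k\ge1$. The $j$-th stage of an epoch lasts at most $2y^{j+1}$ steps, so an epoch lasts at most $4y^{m+2}$ steps.

**Claim.** *At the end of a completed epoch of length $\ell$, only $O(\ell y^{-\delta})$ tokens created in that epoch lie in slots outside $B$.* The constant does not depend on $y$.

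Let $J$ be the last stage of the epoch that ends with a double. It exists, because the epoch ends either with a concession in stage $J$ or with giving up in the high stage $J+1$. Rule 2 gives $\ell\ge y^{J+1}\ge y^2$. We count three kinds of tokens.

*Tokens created before stage $J$.* There are at most $4y^J\le4\ell/y$ of them.

*Missed tokens.* At most $\ell/y$ windows are not short, and no stage has more than $k$ consecutive short windows. So the epoch has at most $(k+1)(\ell/y+m+1)=O(\ell/y)$ windows. Together they miss $O(\ell y^{-\delta})$ tokens.

*All other tokens that have not been discarded.* If the epoch ends with a concession, these lie in $N$ and enter $B$. Otherwise they lie in $P\cup N$ just before giving up. Cashing was not allowed at that moment, so every bank in $P\cup N$ belongs to $B$. By $(\ast)$, those outside the banks were created in the last $k$ windows. There are at most $ky\le k\ell/y$ of them.

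This proves the claim.

Sum over the completed epochs, and add all tokens of the current epoch. During the first $t$ steps, the number of tokens outside $B$ is
$$O\big(ty^{-\delta}+y^{m+2}\big).$$
Take $y=\lceil t^{1/(m+3)}\rceil$ and $\delta'=\delta/(m+4)$. For large $t$, this number is below $t^{1-\delta'}$. Hence $\mathrm{Big}_{t^{1-\delta'}}(x)\subseteq B$ throughout. Since $(v,B)\notin F$ and $F$ is upward closed, Max does not score $t^{1-\delta'}$.

#### Step 5: Complexity

We avoid listing the attainable sets. Max's winning positions form the fixed point $\mu X.\nu Y.\mu Z.\,\Phi(X,Y,Z)$. Here $\Phi$ contains the target positions, and the positions from which he can ensure that the next move is a penalty into $X$, another end of stage into $Y$, or an advance into $Z$. Iteration evaluates $\Phi$ at most $O(m^3)$ times.

At a high position, Max can force an advance into $Z$ iff the largest upward closed set of triples leading into $Z$ is attainable. This is one recursive call. So there are $O(m^4)$ calls, each on a game with one more bank that is larger by a factor $O((r+1)^r)$. The recursion has depth at most $r$, and all its games and targets have size at most $|G|2^{\mathrm{poly}(r)}$. The time bound follows. ∎

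### Proof of Proposition 8

Take constants $C$ and $\delta$ that work for all fast and all slow vertices.

From a slow vertex, let Min follow her strategy for horizon $2t$ during $t$ steps. For large $t$, the vertex reached is slow. Otherwise Max could build a pile of size $\lfloor t/C\rfloor\ge(2t)^{1-\delta}$ in the remaining $t$ steps. So Min can repeat with $t$ doubled. Each phase contributes at most $r(2t)^{1-\delta}$ tokens at any moment, and these bounds form a geometric series.

From a fast vertex, let Max follow his strategy for scoring $2n$ until exactly $n$ new tokens are present. This takes at most $2Cn$ steps. For large $n$, the vertex reached is fast. Otherwise Min could keep the number of further tokens at most $r(2Cn)^{1-\delta}<n$ for $2Cn$ steps, and his strategy would fail. So Max can repeat with $n$ doubled. He then has at least $n$ tokens at some time at most $4Cn$, for infinitely many $n$. ∎

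### Proof of Proposition 9

For a nonempty set $P$ of slots, a *$P$-path* is a finite path no proper prefix of which maps $P$ to $\emptyset$. Every finite path is an $\emptyset$-path. The *level-$n$ result* of a path is $(v',\mathrm{Big}_n(x))$, where $v'$ is its last vertex and $x$ counts the tokens created on it.

Call an upward closed set $Z$ of results *attainable from $(v,P)$* if Max can force, in $O(n)$ steps, a $P$-path from $v$ with level-$n$ result in $Z$. This is an instance of Theorem 7: record the image of $P$ in the vertex, and freeze the game when that image changes from nonempty to empty.

Consider the finite game on pairs $(v,P)$, starting with $P=\emptyset$, in which Max selects an attainable $Z$ and Min selects the next position from $Z$. Max wins iff $P=\emptyset$ occurs only finitely often. Let $m$ be the number of positions. As in Step 5, this game is solved with $O(m^3)$ applications of Theorem 7.

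**Max wins.** He carries out his $j$-th move at level $2^j$, in at most $C2^j$ steps. For all large $j$, the move starts with $P\ne\emptyset$, and every slot of $P$ holds at least $2^{j-1}$ tokens. In particular, the real play is infinite. One of these piles survives at all times before the end of the move, and those times are at most $C2^{j+1}$. Hence $\liminf_t|x(t)|/t\ge1/(4C)$.

**Min wins.** Under a positional winning strategy $\sigma$, the value $P=\emptyset$ occurs among any $m+1$ consecutive positions. For a position $p$, let $Z_p$ consist of the pairs $(v',R)$ such that $\sigma$ never selects $(v',R')$ with $R'\supseteq R$ at $p$. As in Step 4, $Z_p$ is not attainable. So these instances are slow, with a common $\delta$.

Min plays in phases. For a phase that starts at time $s$ in position $p$, put $y=\lceil(s+s_0)^{1+\delta}\rceil$, where $s_0$ is a large constant. She follows her strategy for $Z_p$ with horizon $y$. The phase ends after $y$ steps, or earlier if a nonempty $P$ is mapped to $\emptyset$. She can then select a next position, consistent with $\sigma$, whose set of slots contains all but
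$$ry^{1-\delta}=O\big((s+1)^{1-\delta^2}\big)$$
of the surviving tokens of the phase.

Let $u$ be the number of tokens outside $P$ at a phase boundary, and suppose that a phase runs from time $s$ to time $s'$.

- If it has full length, then $s\le(s')^{1/(1+\delta)}$. At most $s$ tokens are older than the phase, so afterwards $u=O\big((s')^{1-\delta^2/2}\big)$.
- If it ends early, all tokens of the old $P$ have been discarded. So $u$ increases by at most $O\big((s')^{1-\delta^2}\big)$.

Phases that start with $P=\emptyset$ have full length, so at most $m$ consecutive phases end early. Thus $u=O(t^{1-\delta^2/2})$ at every boundary time $t$. At infinitely many boundaries $P=\emptyset$, and there $u=|x(t)|$. The second alternative therefore holds, with $\delta^2/3$ in place of $\delta$. ∎

### Proof of Proposition 10

Record the set of nonempty slots in the vertex, which gives $m\le|V|2^r$ vertices. Assign priorities to the edges as follows:

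- $2j$ to $\mathit{add}(j)$, and to $\mathit{move}(i,j)$ when $j\ge1$ and pile $i$ is nonempty;
- $2i-1$ to every other $\mathit{move}(i,j)$;
- $2r+1$ to $\mathit{skip}$.

Max wins if the least priority seen infinitely often is even. This game has $O(r)$ priorities, so it is solved within the stated time. Call an operation $\mathit{move}(i,\cdot)$ with $i\le j$ a *$j$-removal*. Every $j$-removal has priority below $2j$, and every odd priority below $2j$ belongs to a $j$-removal.

Suppose that Max wins. On a play whose least recurring priority is $2j$, the $j$-removals eventually stop and pile $j$ grows without bound. So he can force a pile of size $n$. This is a reachability game with at most $|V|n^r$ non-target configurations, and he wins it within that many steps.

Suppose that Min wins, and fix a positional winning strategy. In a stretch without $j$-removals, priority $2j$ occurs at most $m$ times. Otherwise there would be a reachable cycle whose least priority is even. After a $j$-removal, slot $j$ is empty or holds the former pile $j+1$. So if $c\ge1$ bounds all piles to the right of slot $j$, then $(m+1)c$ bounds pile $j$. By downward induction on $j$, all piles are bounded by $(m+1)^r$. ∎
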